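# Exact Rate Exponents for Direct and Two-Step Total Variation Reconstruction in Periodic Deconvolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when it pays off to apply total variation regularization directly to an inverse problem, instead of inverting linearly and then denoising by total variation. We consider elliptic convolution operators of smoothing order $a>d/2-1$ on the torus of dimension $d\ge2$, Gaussian white noise whose level is known up to a factor two, and bounded images of bounded variation. For every $L^q$-norm, $1\le q<\infty$, we find the exact exponent of the worst-case error of both approaches.

The main tool is an error estimate without source condition: the part of the error above an explicit noise threshold has total variation at most a constant times that of the exact solution. The matching lower bounds cover every parameter choice in the direct method, and every data-independent choice of the linear inversion and the denoising parameter in the two-step method.

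For these classes of methods, the direct one has the better exponent exactly when $1<q<1+\frac{2a+d}{4a+2}$. Above this range, and in particular in $L^2$, the two-step method is better. A partial linear inversion comes arbitrarily close to the minimax exponent in all these norms simultaneously.

## 1. Introduction

Total variation regularization [16] is the standard technique for reconstructing images with sparse gradients. For an ill-posed problem it can be applied directly, or as a denoising step after a linear inversion. Burger [4] asked whether such two-step schemes can compete with direct sparse reconstructions, and his comparison in the singular basis speaks for the direct approach. We answer the question for total variation and a class of convolution problems. The answer depends on the norm in which the error is measured.

Let $\mathbb T=\mathbb R^d/\mathbb Z^d$ with $d\ge2$, and let $J(u)=|Du|(\mathbb T)$. We consider a bounded operator $A$ from $H^{-a}(\mathbb T)$ to a separable Hilbert space $Y$. We assume that $N=A^*A$ is a Fourier multiplier with a smooth even symbol $\mu$ on $\mathbb R^d$ such that

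$$\mu(k)\ge c(1+|k|)^{-2a},\qquad |\partial^\kappa\mu(k)|\le C_\kappa(1+|k|)^{-2a-|\kappa|}\tag{1.1}$$

for all multi-indices $\kappa$. An example is $A=(1-\Delta)^{-a/2}$. Throughout we assume $a>d/2-1$ and write

$$r=1+2a,\qquad b=a+d/2,\qquad\text{so that}\quad 1\le d-1<b<r .$$

The data are $y=Au^\dagger+\sigma'W$, with Gaussian white noise $W$ on $Y$. The *direct reconstruction* $u_\alpha$, $\alpha>0$, is defined by

$$\tfrac12\|Au\|^2-\langle y,Au\rangle+\alpha J(u)\to\min_{u\in BV(\mathbb T)}.\tag{1.2}$$

A *two-step reconstruction* $\tilde u$ is defined by

$$\tfrac12\|u-Ry\|_2^2+\beta J(u)\to\min_{u\in L^2(\mathbb T)},\tag{1.3}$$

where $\beta\ge0$ and $R:Y\to L^2(\mathbb T)$ is any Hilbert–Schmidt operator, so that $Ry\in L^2$ almost surely. The worst-case error of an estimator $\hat u$ is

$$\mathcal E_q(\hat u)=\sup_{u^\dagger\in\mathcal F}\ \sup_{\sigma/2\le\sigma'\le\sigma}\mathbb E\|\hat u-u^\dagger\|_q,\qquad \mathcal F=\{u: J(u)\le1,\ \|u\|_\infty\le1\}.$$

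All estimators may depend on $\sigma$ and $q$.

**Theorem 1.1.** *Let $1\le q<\infty$. Under the above assumptions, the infimum of $\mathcal E_q$ is $\sigma^{\gamma+o(1)}$ as $\sigma\to0$, with the following exponents.*

*(i) Over direct reconstructions with an arbitrary, possibly data-dependent, choice of $\alpha$,*
$$\gamma=\gamma_{\rm dir}=\frac1{1+b\max\{1,\,q-1/r\}}.$$

*(ii) Over two-step reconstructions with $R$ and $\beta$ independent of the data,*
$$\gamma=\gamma_{\rm two}=\frac1{qb+\max\{0,\,2-q\}}.$$

*(iii) Over all estimators,*
$$\gamma=\gamma_{\rm opt}=\frac1{\max\{1+b,\,qb\}}.$$

*The exponent in (i) is attained with data-independent parameters.*

For example, let $d=2$ and $a=1/2$, the smoothing order of planar tomography. In $L^{3/2}$ the direct method has exponent $2/5$ and the two-step method $4/11$. In $L^2$ the exponents are $4/13$ and $1/3$. The order is reversed at $q=7/4$.

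The exponent (iii) is due to del Álamo and Munk [8], for operators with a wavelet-vaguelette decomposition. They attain it, up to logarithms, by minimizing total variation under multiscale constraints. Our contribution is (i) and (ii), which concern the least squares methods. Estimates for (1.2) in Bregman distances are available under exact or approximate source conditions (cf. [5, 6]), as are results on level sets and boundedness (cf. [3, 7, 13]). For denoising on grids we refer to [12, 19]. Wavelet methods, which allow scale-dependent thresholds, can be optimal in both two-step and direct form (cf. [9, 11]). Loubes [14] observed in the singular basis that an unweighted data term can spoil the rate of an $\ell^1$-penalty. These works do not determine the $L^q$-error of (1.2).

The main difficulty is the upper bound in (i). For large $q$, the parameter that balances the two sources of error is so small that $J(u_\alpha)$ diverges, so the usual interpolation between the residual and the total variation loses a power of $\sigma$. We instead adapt the local energy and truncation arguments of Caccioppoli and De Giorgi (cf. [10]) to the nonlocal operator $N$.

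Section 2 collects preliminaries, and Section 3 contains the deterministic error estimate. Section 4 proves (i) and the lower bound in (iii). Section 5 proves (ii) and the upper bound in (iii).

## 2. Frequency Decomposition and Optimality Conditions

We write $\lesssim$ for inequalities whose constants depend only on $d$, $\mu$, $q$ and fixed auxiliary exponents. We use standard facts on $BV$ from [1] and on dyadic decompositions from [2].

Let $\theta$ be smooth, radial and nonincreasing in $|k|$, equal to one for $|k|\le1$ and to zero for $|k|\ge2$. Let $S_j$, $j\in\mathbb Z$, be the multiplier with symbol $\theta(2^{-j}k)$. Put $\Delta_0=S_0$ and $\Delta_j=S_j-S_{j-1}$ for $j\ge1$.

A *block of level* $j\ge1$ is a multiplier $\Pi_j$ whose symbol is supported in $2^{j-3}\le|k|\le2^{j+3}$ and has derivatives of order $n$ bounded by $C_n2^{-jn}$. Integration by parts gives

$$\Pi_ju=H_j*u=2^{-j}G_j*Du,\qquad |H_j(z)|+|G_j(z)|\lesssim2^{jd}(1+2^j|z|)^{-2d-4},\tag{2.1}$$

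with convolutions over $\mathbb R^d$. By (1.1), $2^{2a\lambda j}N^\lambda\Pi_j$ is again a block for each fixed real $\lambda$. Hence

$$\|\Delta_jN^\lambda f\|_\infty\lesssim2^{-2a\lambda j}\|\Delta_jf\|_\infty,\qquad \|\Pi_ju\|_1+\|u-S_ju\|_1\lesssim2^{-j}J(u).\tag{2.2}$$

Bernstein's inequality then gives $\|\Delta_ju\|_2\lesssim2^{j(d/2-1)}J(u)$ for $j\ge1$, so $BV$ embeds compactly into $H^{-a}$.

We measure noise by the norms

$$[f]_l=2^{-lr}\|S_lf\|_\infty+\sum_{j>l}2^{-jr}\|\Delta_jf\|_\infty,\qquad l\ge0 .$$

They are nonincreasing in $l$, and $[f]_l\lesssim2^{-lr}\|f\|_\infty$. If $[f]_0<\infty$ and $\psi\in BV$, we define $\langle Nf,\psi\rangle=\sum_j\langle\Delta_jNf,\psi\rangle$. By (2.2) the series converges, and

$$|\langle(I-S_l)Nf,\psi\rangle|\lesssim[f]_l\,J(\psi).\tag{2.3}$$

We have $N^{-1}A^*y=u^\dagger+\sigma'\eta$, where $\eta$ is a stationary Gaussian field whose Fourier coefficients have variance $1/\mu(k)$. Thus $\Delta_j\eta(x)$ has standard deviation comparable to $2^{jb}$. Bernstein's inequality gives $\mathbb E\|\Delta_j\eta\|_\infty^P\le C_P2^{j(bP+d)}$ for all $P\ge1$. Consequently

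$$\Lambda_s=\sup_{j\ge0}2^{-js}\|\Delta_j\eta\|_\infty\quad\text{has finite moments of all orders if } s>b.\tag{2.4}$$

In particular $[\eta]_0<\infty$ almost surely. Problem (1.2) is understood as the case $v=u^\dagger$, $\zeta=\sigma'\eta$ of

$$\tfrac12\|A(u-v)\|^2-\langle N\zeta,u\rangle+\alpha J(u)\to\min_{u\in BV},\qquad v\in BV,\quad[\zeta]_0<\infty.\tag{2.5}$$

This functional is coercive. Indeed, for large $l$ the high frequencies of the linear term are bounded by $\alpha J(u)/2$, and the remaining ones by a multiple of $\|Au\|$. The first two terms are $L^1$-continuous on bounded subsets of $BV$, and the first is strictly convex. So there is a unique minimizer $u$, and it depends only on $v+\zeta$ and $\alpha$.

With $e=u-v$ and $p=\alpha^{-1}N(\zeta-e)$, the optimality condition reads

$$J(u-\psi)\ge J(u)-\langle p,\psi\rangle\quad\text{for all }\psi\in BV.\tag{2.6}$$

It implies $|\langle p,\psi\rangle|\le J(\psi)$. Testing with the convolution kernels gives $\|S_jp\|_\infty+\|\Delta_jp\|_\infty\lesssim2^j$. Since $e=\zeta-\alpha N^{-1}p$, we obtain

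$$\|\Delta_j(e-\zeta)\|_\infty\lesssim\alpha2^{jr}\qquad(j\ge0),\tag{2.7}$$

and, whenever $[\zeta]_l\le\alpha$,

$$\|S_je\|_\infty\lesssim\alpha2^{jr}\qquad(j\ge l).\tag{2.8}$$

Finally, let $T_tf=\operatorname{sign}(f)(|f|-t)_+$ denote pointwise soft shrinkage. By the coarea formula, $J(T_tf)$ is nonincreasing in $t$ and

$$J(f)=J(T_tf)+J(f-T_tf).\tag{2.9}$$

## 3. Error Estimation for Direct Reconstructions

In this section $u$ solves (2.5). For an integer $l\ge0$ we put

$$\rho=2^{-l},\qquad B=\alpha2^{lr},$$

and $Q$ runs through the half-open dyadic cubes of side $\rho$. We first show that the variation of the error is controlled locally, although $N$ is nonlocal.

**Lemma 3.1.** *There is $\varepsilon_1\in(0,1]$ with the following property. If $[\zeta]_l\le\varepsilon_1\alpha$, then there are $\tau_Q\ge0$ with $\sum_Q\tau_Q=J(v)$ and*

$$|De|(Q)+\rho^{-1}\int_Q|e|\,dx\lesssim\tau_Q+B\rho^{d-1}\quad\text{for all }Q.\tag{3.1}$$

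*Proof. Step 1: a weight.* Convolve $(1+|x|)^{-d-1}$ with a nonzero, nonnegative Schwartz function whose Fourier transform is supported in the unit ball. Normalize the result $\omega$ to have integral one. Then $\omega$ is comparable to $(1+|x|)^{-d-1}$, and $|\nabla\omega|\lesssim\omega$.

For $x_0\in\mathbb T$ and $L\ge2$, let $\chi$ be the periodization of $(L\rho)^{-d}\omega((x-x_0)/(L\rho))$. It has integral one and spectrum in $|k|\le2^{l-1}$. Moreover,

$$|\nabla\chi|\lesssim\frac{\chi}{L\rho},\qquad\chi(x+z)\lesssim\Big(1+\frac{|z|}{L\rho}\Big)^{d+1}\chi(x).\tag{3.2}$$

Until Step 4 all constants are independent of $L$ and $\varepsilon_1$. Put $M=\int\chi\,d|De|$ and $V(x_0)=\int\chi\,d|Dv|$. By (2.1) and (3.2),

$$\int\chi|\Pi_je|\lesssim2^{-j}M\quad(j>l),\qquad\text{hence}\qquad\int\chi|e-S_ie|\lesssim\rho M\quad(i\ge l).\tag{3.3}$$

*Step 2: a competitor.* Let $g=e-S_{l+2}e$, $\psi=\chi g$ and $\delta=1/\|\chi\|_\infty$. Then

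$$D(u-\delta\psi)=(1-\delta\chi)Du+\delta\chi D(v+S_{l+2}e)-\delta g\nabla\chi .$$

By (2.8) and Bernstein's inequality, $\|\nabla S_{l+2}e\|_\infty\lesssim B/\rho$. By (3.2) and (3.3), $\int|g||\nabla\chi|\lesssim M/L$. Inserting $\delta\psi$ into (2.6) and using $|De|\le|Du|+|Dv|$, we find

$$M\le\langle p,\psi\rangle+2V(x_0)+CB/\rho+CM/L.\tag{3.4}$$

The same bounds give $J(\psi)\lesssim M+B/\rho$. The spectrum of $\psi$ lies in $|k|>2^{l+1}$, so $S_l\psi=0$ and (2.3) yields

$$|\langle N\zeta,\psi\rangle|\lesssim\varepsilon_1\alpha\,(M+B/\rho).\tag{3.5}$$

*Step 3: the nonlocal term.* Choose a smooth dyadic partition $\sum_{j\ge0}\varphi_j^2=1$, with $\varphi_j$ supported where the symbol of $\Delta_j$ is. Let $P_j$ have symbol $\varphi_j\sqrt\mu$. For $j\ge1$, $2^{ja}P_j$ is a block. Since $P_j\psi=0$ for $j\le l$,

$$\langle Ne,\psi\rangle=\sum_{j>l}\Big(\langle P_je,\chi P_jg\rangle+\langle P_je,[P_j,\chi]g\rangle\Big).$$

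By (2.8), $\|P_je\|_\infty+\|P_jg\|_\infty\lesssim\alpha2^{j(r-a)}$ for $j>l$. For $j\ge l+4$ we have $P_jg=P_je$, so the first product is nonnegative. For the three remaining indices it is $O(2^{-2la}B^2)=O(\alpha B/\rho)$.

Because $\chi$ has spectrum in $|k|\le2^{j-2}$, we may replace $g$ in the commutator by $g_j=(S_{j+2}-S_{j-3})g$. This is a block of level $j$ applied to $e$. The bounds (3.2) imply

$$|\chi(x+z)-\chi(x)|\lesssim\frac{|z|}{L\rho}\Big(1+\frac{|z|}{L\rho}\Big)^{d+1}\chi(x).$$

Together with (2.1) and (3.3), this gives

$$\|[P_j,\chi]g_j\|_1\lesssim\frac{2^{-ja}}{2^jL\rho}\int\chi|g_j|\lesssim\frac{2^{-j(a+1)}}{2^jL\rho}\,M .$$

As $r=1+2a$, the $j$-th commutator term is $O(\alpha M/(2^jL\rho))$. Summation yields

$$\langle Ne,\psi\rangle\ge-C\alpha B/\rho-C\alpha M/L.\tag{3.6}$$

*Step 4: conclusion.* Since $\alpha p=N\zeta-Ne$, the estimates (3.4)–(3.6) give

$$M\le2V(x_0)+CB/\rho+C(\varepsilon_1+1/L)M.$$

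Fix $L$ large and $\varepsilon_1$ small. Then $M\lesssim V(x_0)+B/\rho$.

If $x_0\in Q$, then $\chi\gtrsim\rho^{-d}$ on $Q$. By (2.8) and (3.3), the left side of (3.1) is therefore at most $C(\rho^dM+B\rho^{d-1})$. Average over $x_0\in Q$ and set $\tau_Q=\int_QV$. These numbers add up to $J(v)$. $\square$

The next step shows that all excess variation sits in values of the error of size $O(B)$.

**Proposition 3.2.** *There are constants $\varepsilon\in(0,\varepsilon_1]$ and $K\ge1$ such that $[\zeta]_l\le\varepsilon\alpha$ implies*

$$J(T_{KB}\,e)\lesssim J(v).$$

*If in addition $v=0$, then $\|u\|_\infty\le KB$.*

*Proof.* Let $\psi=T_{KB}e$, and let $i>l$ be the smallest integer with $KB2^{-ir}\le\varepsilon\alpha$. By (2.9),

$$J(u-\psi)\le J(v)+J(e)-J(\psi)\le J(u)+2J(v)-J(\psi).$$

Hence (2.6) gives $J(\psi)\le2J(v)+\langle p,\psi\rangle$. We split

$$\alpha\langle p,\psi\rangle=\alpha\langle S_ip,\psi\rangle+\langle(I-S_i)N(\zeta-(e-\psi)),\psi\rangle-\langle(I-S_i)N\psi,\psi\rangle .$$

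The first term is at most $C\alpha2^i\|\psi\|_1$. Since $|e-\psi|\le KB$, we have $[\zeta-(e-\psi)]_i\lesssim\varepsilon\alpha$, so the second term is at most $C\varepsilon\alpha J(\psi)$ by (2.3). The subtracted term is nonnegative, because $(I-S_i)N$ has a nonnegative symbol.

Fix $\varepsilon$ with $C\varepsilon\le1/2$. Since $2^i\le2(K/\varepsilon)^{1/r}/\rho$, we obtain

$$J(\psi)\le4J(v)+CK^{1/r}\rho^{-1}\|\psi\|_1,\tag{3.7}$$

with $C$ independent of $K$.

Call $Q$ *good* if $\tau_Q\le B\rho^{d-1}$, and put $d'=d/(d-1)$. On a good cube, (3.1) and the Sobolev inequality give $\|e\|_{L^{d'}(Q)}\lesssim B\rho^{d-1}$. Thus

$$|Q\cap\{\psi\ne0\}|\lesssim K^{-d'}\rho^d .$$

For large $K$ the function $\psi$ vanishes on at least half of $Q$. The Sobolev–Poincaré inequality then gives $\|\psi\|_{L^{d'}(Q)}\lesssim|D\psi|(Q)$, and Hölder's inequality yields

$$\|\psi\|_{L^1(Q)}\lesssim K^{-1/(d-1)}\rho\,|D\psi|(Q).\tag{3.8}$$

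On every other cube, (3.1) gives $\|\psi\|_{L^1(Q)}\le\|e\|_{L^1(Q)}\lesssim\rho\tau_Q$. Inserting both bounds into (3.7),

$$J(\psi)\le(4+CK^{1/r})J(v)+CK^{\frac1r-\frac1{d-1}}J(\psi).$$

Since $r>d-1$, a large fixed $K$ allows us to absorb the last term.

If $v=0$, then $J(\psi)=0$ and all cubes are good, so $\psi=0$ by (3.8). $\square$

**Theorem 3.3.** *Let $v=u^\dagger\in BV\cap L^\infty$, $0<s<r$, and $\|\Delta_j\zeta\|_\infty\le\nu2^{js}$ for all $j\ge0$. Put*

$$m=\alpha+\alpha(\nu/\alpha)^{r/(r-s)}.$$

*There are constants $C_1,C_2$ such that $e=u-u^\dagger$ satisfies*

$$J(T_{C_1m}\,e)\lesssim J(u^\dagger),\qquad\|e\|_\infty\lesssim\|u^\dagger\|_\infty+m,\tag{3.9}$$

$$|\{|e|>t\}|\lesssim J(u^\dagger)\,\alpha^{1/r}\,t^{-1-1/r}\qquad\text{for }t\ge C_2m.\tag{3.10}$$

*If $u^\dagger\in\mathcal F$, $\alpha\le1$ and $q\ne1+1/r$, then*

$$\|e\|_q\lesssim m+\alpha^{1/\vartheta},\qquad\vartheta=\max\{1+r,\,qr\}.\tag{3.11}$$

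*Proof.* We have $[\zeta]_l\le C_s\nu2^{l(s-r)}$. Let $l\ge0$ be minimal with $C_s\nu2^{l(s-r)}\le\varepsilon\alpha/2$. Then

$$[\zeta]_l\le\varepsilon\alpha/2,\qquad\alpha2^{lr}\lesssim m,\tag{3.12}$$

and Proposition 3.2 gives the first bound in (3.9).

The function $u$ also solves (2.5) with $v=0$ and noise $\zeta+u^\dagger$. Since $[u^\dagger]_{l'}\lesssim2^{-l'r}\|u^\dagger\|_\infty$, there is $l'\ge l$ with

$$[\zeta+u^\dagger]_{l'}\le\varepsilon\alpha,\qquad\alpha2^{l'r}\lesssim m+\|u^\dagger\|_\infty.$$

The second part of Proposition 3.2 now gives the second bound in (3.9).

Let $\psi=T_{C_1m}e$ and $t\ge C_2m$, with $C_2$ large. By (2.8) and (3.12) there is $j\ge l$ with $\|S_je\|_\infty\le t/4$ and $2^{-j}\lesssim(\alpha/t)^{1/r}$. Also $\|(I-S_j)(e-\psi)\|_\infty\le Cm\le t/4$. Hence $|e|>t$ implies $|\psi-S_j\psi|>t/2$. Chebyshev's inequality, (2.2) and (3.9) yield (3.10).

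If $m\ge1$, then (3.11) follows from (3.9). Otherwise $\|e\|_\infty\le C$. With $t_0=C_2m+\alpha^{1/(1+r)}$ we get

$$\|e\|_q^q\lesssim t_0^q+\alpha^{1/r}\int_{t_0}^{\max\{C,t_0\}}t^{q-2-1/r}\,dt .$$

For $q>1+1/r$ the last term is $O(\alpha^{1/r})$. For $q<1+1/r$ it is $O(t_0^q)$, because $\alpha^{1/r}\le t_0^{1+1/r}$. $\square$

## 4. Exact Rates for White Noise

We first derive the upper bound in Theorem 1.1(i). Let $q\ne1+1/r$ and $b<s<r$, and set

$$\gamma_s=\frac1{1+s(\vartheta-1)/r},\qquad\alpha=\sigma^{\vartheta\gamma_s}.$$

Apply Theorem 3.3 with $\nu=\sigma\Lambda_s$. By (2.4),

$$\mathbb Em\lesssim\alpha+\sigma^{r/(r-s)}\alpha^{-s/(r-s)}\lesssim\sigma^{\gamma_s}=\alpha^{1/\vartheta}.$$

Thus $\mathcal E_q(u_\alpha)\lesssim\sigma^{\gamma_s}$, and $\gamma_s\to\gamma_{\rm dir}$ as $s\downarrow b$. The case $q=1+1/r$ follows because $\|\cdot\|_q$ is monotone and $\gamma_{\rm dir}$ is continuous in $q$.

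For lower bounds we use disjoint bumps. Fix a nonzero $\phi=\partial_1^n\phi_0$, with $\phi_0\in C_c^\infty((0,1)^d)$, $n\ge a$, $\|\phi\|_\infty\le1$ and $\|\nabla\phi\|_1\le1$. For dyadic $h\le1$ let $\phi_i=\phi((\cdot-x_i)/h)$, where $x_i$ runs through the corners of the dyadic cubes of side $h$. Then

$$\|A\phi_i\|\lesssim h^n\|\phi_0((\cdot-x_i)/h)\|_{H^{n-a}}\lesssim h^b.$$

For an index set $I$, the functions $t\sum_{i\in I}\pm\phi_i$ belong to $\mathcal F$ if $0\le t\le1$ and $t|I|h^{d-1}\le1$. By Hölder's inequality, the coefficients $c_i(f)=\langle f,\phi_i\rangle/\|\phi_i\|_2^2$ satisfy

$$\frac1{|I|}\sum_{i\in I}|c_i(f)|\lesssim(|I|h^d)^{-1/q}\|f\|_q.\tag{4.1}$$

The following is the periodic version of the lower bound in [8], proved by Assouad's method (cf. [18]).

**Proposition 4.1.** *For small $\sigma$, every estimator satisfies $\mathcal E_q(\hat u)\gtrsim\sigma^{\gamma_{\rm opt}}$.*

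*Proof.* Take $t=h$ or $t=1$, and $|I|=h^{1-d}/t$. Choose $h$ with $th^b$ comparable to $\sigma$ and $2t\|A\phi_i\|\le\sigma$. Let $u^\dagger=t\sum_{i\in I}\pm\phi_i$ with independent uniform signs, and let $\sigma'=\sigma$.

Given the other signs, deciding the $i$-th one means testing between two Gaussian shifts at distance at most $\sigma$. Any test errs with probability at least $1/4$. Hence $\mathbb E|c_i(\hat u-u^\dagger)|\ge t/4$, and (4.1) gives $\mathcal E_q(\hat u)\gtrsim t(h/t)^{1/q}$. The two choices of $t$ yield $\sigma^{1/(1+b)}$ and $\sigma^{1/(qb)}$. $\square$

This proves the lower bound in (i) for $q\le1+1/r$. For larger $q$ we show that even a parameter chosen with knowledge of $u^\dagger$ and of the noise cannot help.

**Proposition 4.2.** *Let $q>1+1/r$ and $\sigma'=\sigma$. For small $\sigma$ there is $w\in\mathcal F$ such that, for $u^\dagger=w$ and with probability at least $1/10$,*

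$$\inf_{\alpha>0}\|u_\alpha-w\|_q\gtrsim\sigma^{\gamma_{\rm dir}}.$$

*Proof.* Choose a dyadic $h$ with $h^{1/q}$ comparable to $\sigma^{\gamma_{\rm dir}}$. Let $f\ne0$ be a real Schwartz function on $\mathbb R$ with Fourier transform supported in $1\le|k|\le2$, and put

$$w(x)=\sum_{n\in\mathbb Z}f((x_1+n)/h).$$

After multiplying $f$ by a small constant, $w\in\mathcal F$. Moreover $[w]_0\lesssim h^r$, and $|w|\ge c_1$ on a set of measure at least $c_1h$, for some $c_1>0$. Fix $C_0$ so that $\alpha_0=C_0h^r$ satisfies $[w]_0\le\varepsilon\alpha_0/2$.

By the definition of $\gamma_{\rm dir}$, we have $\sigma/\alpha_0\to\infty$, and

$$\alpha_0(\sigma/\alpha_0)^{r/(r-b)}\quad\text{is comparable to}\quad\sigma^{\gamma_{\rm dir}}.\tag{4.2}$$

Fix $s\in(b,r)$ so close to $b$ that $\alpha_0(\sigma/\alpha_0)^{r/(r-s)}\to0$. Let $j$ be maximal with $\sigma2^{jb}\ge C_3\alpha_02^{jr}$, where the constant $C_3$ is chosen below. By (4.2), $\sigma2^{jb}$ is comparable to $\sigma^{\gamma_{\rm dir}}$.

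The variable $X=\|\Delta_j\eta\|_1$ satisfies $\mathbb EX\gtrsim2^{jb}$ and $\mathbb EX^2\le\frac\pi2(\mathbb EX)^2$. By the Paley–Zygmund inequality and (2.4), there are constants $c_2$ and $\bar\Lambda$, independent of $C_3$, such that

$$X\ge c_22^{jb}\quad\text{and}\quad\Lambda_s\le\bar\Lambda$$

hold together with probability at least $1/10$. We work on this event.

*Small parameters retain the noise.* If $\alpha\le\alpha_0$, then (2.7) gives, for large $C_3$,

$$\|u_\alpha-w\|_q\gtrsim\|\Delta_j(u_\alpha-w)\|_1\ge c_2\sigma2^{jb}-C\alpha_02^{jr}\ge\tfrac12c_2\sigma2^{jb}.\tag{4.3}$$

*Large parameters erase $w$.* Let $\alpha\ge\alpha_0$. Regard $u_\alpha$ as the solution of (2.5) with $v=0$ and noise $\zeta=\sigma\eta+w$. Choose $l$ as in (3.12) for the noise $\sigma\eta$, with $\nu=\sigma\bar\Lambda$. Then $[\zeta]_l\le\varepsilon\alpha$, and Proposition 3.2 yields

$$\|u_\alpha\|_\infty\lesssim\alpha+\alpha_0(\sigma\bar\Lambda/\alpha_0)^{r/(r-s)}.$$

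Hence $\|u_\alpha\|_\infty\le c_1/2$ for $\alpha_0\le\alpha\le c_3$, where $c_3$ is a small constant and $\sigma$ is small.

For $\alpha>c_3$, let $\bar\zeta$ be the mean of $\zeta$. By (2.3) and Poincaré's inequality,

$$|\langle N(\zeta-\bar\zeta),\psi\rangle|\le C[\zeta]_0J(\psi)\le\alpha J(\psi),$$

since $[\zeta]_0\to0$. So the constant $\bar\zeta$ satisfies (2.6), and $u_\alpha=\bar\zeta=O(\sigma)$.

In both cases $\|u_\alpha\|_\infty\le c_1/2$, and therefore $\|u_\alpha-w\|_q\gtrsim h^{1/q}$. $\square$

Theorem 1.1(i) is now proved. Note that (4.3) and (2.2) give $J(u_\alpha-w)\gtrsim\sigma2^{j(1+b)}$ for $\alpha\le\alpha_0$. This tends to infinity because $\gamma_{\rm dir}<1/(1+b)$, which is the divergence mentioned in the introduction.

## 5. Two-Step Procedures vs. Direct Reconstruction

Write $z=Ry$. The solution of (1.3) satisfies $z=\tilde u+\beta p$, with $p\in\partial J(\tilde u)$ if $\beta>0$. In that case $\langle p,\tilde u\rangle=J(\tilde u)$ and $|\langle p,\psi\rangle|\le J(\psi)$ for $\psi\in L^2\cap BV$. Comparison with a truncation shows $\|\tilde u\|_\infty\le\|z\|_\infty$.

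**Proposition 5.1.** *For each $s>b$ and small $\sigma$, there is a two-step reconstruction with data-independent $R$ and $\beta$ such that*

$$\mathcal E_q(\tilde u)\lesssim\sigma^{1/(qs+\max\{0,2-q\})}.$$

*Proof.* Take $h=2^{-j}$ with $h^{1/q}$ comparable to the claimed bound. Then $\sigma h^{-s}\lesssim1$. Put

$$R=S_jN^{-1}A^*,\qquad\beta=\sigma h^{1-s},$$

so that $\beta$ is comparable to $h^{2/\min\{q,2\}}$.

We have $z=S_ju^\dagger+\xi$ with $\xi=\sigma'S_j\eta$. Let $\bar\xi$ be the mean of $\xi$, and fix $s_0\in(b,s)$. Since $s_0>1$, (2.2) and Poincaré's inequality give

$$|\langle\xi-\bar\xi,\psi\rangle|\lesssim\sigma\Lambda_{s_0}h^{1-s_0}J(\psi),\qquad\|\xi\|_\infty\lesssim\sigma\Lambda_{s_0}h^{-s_0}.$$

By (2.4), outside an event of probability $O(h^P)$ for every $P$, we have $|\langle\xi-\bar\xi,\psi\rangle|\le\beta J(\psi)$ for all $\psi$, and $\|z\|_\infty\lesssim1$. For $v=S_ju^\dagger+\bar\xi$ it follows that

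$$\|\tilde u-v\|_2^2=\langle\xi-\bar\xi,\tilde u-v\rangle-\beta\langle p,\tilde u-v\rangle\le2\beta J(v)\lesssim\beta .$$

For $q\le2$ this gives $\|\tilde u-v\|_q\lesssim h^{1/q}$. For $q>2$ the same bound follows from $\|\tilde u-v\|_\infty\lesssim1$.

Furthermore, $\|u^\dagger-S_ju^\dagger\|_q\lesssim h^{1/q}$ by (2.2) and boundedness, and $\mathbb E|\bar\xi|\lesssim\sigma$. The exceptional event contributes a negligible amount, since always $\|\tilde u\|_\infty\lesssim1+\Lambda_{s_0}$. $\square$

One might hope that a better linear step could compensate for the shrinkage in (1.3). The next result excludes this. It is the only place where we use two different noise levels.

**Proposition 5.2.** *For small $\sigma$, every two-step reconstruction with data-independent $R$ and $\beta$ satisfies $\mathcal E_q(\tilde u)\gtrsim\sigma^{\gamma_{\rm two}}$.*

*Proof.* For $q\ge2$ this is Proposition 4.1. Let $q<2$ and $\mathcal E=\mathcal E_q(\tilde u)>0$. We may assume that $\mathcal E$ is below a small constant.

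*Step 1: $\beta\lesssim\mathcal E^2$.* Let $\beta>0$. Choose a dyadic $\rho\in[32\mathcal E,64\mathcal E]$ and put

$$u^\dagger=\tfrac\rho4\sin(2\pi x_1/\rho)\in\mathcal F,\qquad y=Au^\dagger+\sigma W.$$

Then $y/2$ are data for $u^\dagger/2$ at noise level $\sigma/2$. Let $w_1$ be the reconstruction from $y$, and let $w_2$ be twice the reconstruction from $y/2$. We have

$$\mathbb E\|w_1-u^\dagger\|_1\le\mathcal E,\qquad\mathbb E\|w_2-u^\dagger\|_1\le2\mathcal E.$$

By linearity of $R$ and homogeneity of $J$,

$$w_1+\beta p_1=Ry=w_2+2\beta p_2,\qquad p_i\in\partial J(w_i).$$

Let $\psi=w_2-T_\rho w_2$, the truncation of $w_2$ to $[-\rho,\rho]$. By (2.9) and $\langle p_2,w_2\rangle=J(w_2)$, we have $\langle p_2,\psi\rangle=J(\psi)$. Therefore

$$\beta J(\psi)\le\beta\langle2p_2-p_1,\psi\rangle=\langle w_1-w_2,\psi\rangle\le\rho\|w_1-w_2\|_1 .$$

On the other hand, $|\psi-u^\dagger|\le|w_2-u^\dagger|$, and so

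$$J(\psi)\ge\frac{2\pi}\rho\int\psi\sin\frac{2\pi x_1}\rho\,dx\ge\frac{2\pi}\rho\Big(\frac\rho8-\|w_2-u^\dagger\|_1\Big).$$

Taking expectations gives $\pi\beta/8\le3\rho\mathcal E$, which proves the claim.

*Step 2: the linear step.* Use the bumps of Section 4, with $h$ within a factor two of $(K_1\mathcal E)^q$ for a large constant $K_1$. Let $\sigma'=\sigma$. By Step 1,

$$|c_i(z-\tilde u)|\le\beta J(\phi_i)/\|\phi_i\|_2^2\lesssim\mathcal E^2/h.$$

Hence (4.1) gives, for all $u^\dagger\in\mathcal F$ and all index sets $I$,

$$\frac1{|I|}\sum_{i\in I}\mathbb E|c_i(z)-c_i(u^\dagger)|\lesssim\frac{\mathcal E^2}h+(|I|h^d)^{-1/q}\mathcal E,\tag{5.1}$$

with a constant independent of $K_1$.

Write $c_i(z)=\langle y,g_i\rangle$ with $g_i\in Y$. Let $I$ be one layer of $h^{1-d}$ cubes, and let $u^\dagger=\sum_{i\in I}\pm\phi_i$ with independent uniform signs. The right side of (5.1) is $O(1/K_1)$, since $q\le2$. Averaging over the noise and all signs except the $i$-th, Jensen's inequality yields

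$$\frac1{|I|}\sum_{i\in I}|\langle A\phi_i,g_i\rangle-1|\le\frac12$$

for large fixed $K_1$. Since $\|A\phi_i\|\lesssim h^b$, the average of $\|g_i\|$ over every layer is at least $ch^{-b}$.

Now apply (5.1) to $u^\dagger=0$ and the set of all cubes. Here $\mathbb E|c_i(z)|=\sqrt{2/\pi}\,\sigma\|g_i\|$, so

$$\sigma h^{-b}\lesssim\mathcal E^2/h+\mathcal E\lesssim\mathcal E^{2-q}.$$

This means $\sigma\lesssim\mathcal E^{qb+2-q}$. $\square$

Propositions 5.1 and 5.2 prove Theorem 1.1(ii). For (iii) we invert only part of the operator linearly. This amounts to a weighted data term, as in the back-projection approach of [17].

**Corollary 5.3.** *Let $r'=1+2a'>b$. Define $\hat u$ by (2.5) with $v+\zeta=N^{-1}A^*y$, $\alpha=\sigma\le1$, and $N$ replaced by $N^{a'/a}$ in both data terms. Then, for every $q\ne1+1/r'$,*

$$\mathcal E_q(\hat u)\lesssim\sigma^{1/\max\{1+r',\,qr'\}}.$$

*Proof.* The symbol $\mu^{a'/a}$ satisfies (1.1) with order $a'$, and $a'>d/2-1$ because $r'>b>d-1$. So Theorem 3.3 applies with $r'$ in place of $r$. Take $s\in(b,r')$ and $\nu=\sigma\Lambda_s$. Then $\mathbb Em\lesssim\sigma$ by (2.4), and (3.11) gives the claim. $\square$

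Letting $r'\downarrow b$ and using Proposition 4.1 completes the proof of Theorem 1.1. In the plane the limiting order is $a'=a/2$, so half of the smoothing order is inverted linearly.

Comparing the three exponents gives the following regimes:

- For $q=1$, both approaches attain the minimax exponent.
- For $1<q\le1+1/r$, only the direct reconstruction attains it.
- For $1+1/r<q<2$, neither attains it. The direct reconstruction is better for $q<1+b/r$, and the two-step reconstruction for $q>1+b/r$.
- For $q\ge2$, only the two-step reconstruction attains it.

The shrinkage picture of [4], read with the dual norm of [15], suggests an interpretation. At scale $\rho$ the inverted noise has amplitude $\sigma\rho^{-b}$. The direct method removes amplitudes below $\alpha\rho^{-r}$, and the denoising step removes those below $\beta\rho^{-1}$. Since $1<b<r$, neither threshold follows the noise across scales, whereas the threshold of Corollary 5.3 nearly does.

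Our proofs use periodicity and translation invariance. They do not cover the Radon transform on a bounded domain, inverse scale space methods, or data-dependent parameters in (1.3).

## References

[1] L. Ambrosio, N. Fusco, D. Pallara, *Functions of Bounded Variation and Free Discontinuity Problems* (Oxford University Press, 2000).

[2] H. Bahouri, J.-Y. Chemin, R. Danchin, *Fourier Analysis and Nonlinear Partial Differential Equations* (Springer, 2011).

[3] K. Bredies, J. A. Iglesias, G. Mercier, *Boundedness and unboundedness in total variation regularization*, Appl. Math. Optim. **88** (2023).

[4] M. Burger, *A note on sparse reconstruction methods*, J. Phys. Conf. Ser. **124** (2008).

[5] M. Burger, T. Helin, H. Kekkonen, *Large noise in variational regularization*, arXiv:1602.00520.

[6] M. Burger, S. Osher, *Convergence rates of convex variational regularization*, Inverse Problems **20** (2004), 1411–1421.

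[7] A. Chambolle, V. Duval, G. Peyré, C. Poon, *Geometric properties of solutions to the total variation denoising problem*, Inverse Problems **33** (2017), 015002.

[8] M. del Álamo, A. Munk, *Total variation multiscale estimators for linear inverse problems*, arXiv:1905.08515.

[9] D. Donoho, *Nonlinear solution of linear inverse problems by wavelet-vaguelette decomposition*, Appl. Comput. Harmon. Anal. **2** (1995), 101–126.

[10] E. Giusti, *Direct Methods in the Calculus of Variations* (World Scientific, 2003).

[11] T. Hohage, P. Miller, *Optimal convergence rates for sparsity promoting wavelet-regularization in Besov spaces*, arXiv:1810.06316.

[12] J.-C. Hütter, P. Rigollet, *Optimal rates for total variation denoising*, arXiv:1603.09388.

[13] J. A. Iglesias, G. Mercier, O. Scherzer, *A note on convergence of solutions of total variation regularized linear inverse problems*, arXiv:1711.06495.

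[14] J.-M. Loubes, *$\ell^1$ penalty for ill-posed inverse problems*, arXiv:0709.2606.

[15] Y. Meyer, *Oscillating Patterns in Image Processing and Nonlinear Evolution Equations* (AMS, 2001).

[16] L. I. Rudin, S. Osher, E. Fatemi, *Nonlinear total variation based noise removal algorithms*, Physica D **60** (1992), 259–268.

[17] T. Tirer, R. Giryes, *Back-projection based fidelity term for ill-posed linear inverse problems*, arXiv:1906.06794.

[18] A. B. Tsybakov, *Introduction to Nonparametric Estimation* (Springer, 2009).

[19] T. Zhang, *Elementwise error, risk, and level-set geometry for two-dimensional total variation denoising*, arXiv:2611.40270.
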